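# Nearly Optimal Communication for Feature-Distributed PCA with RBF Kernels, Without Eigenvalue Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits are needed for PCA with an RBF kernel when the features of $T$ samples are divided among agents. Suppose only that the eigenvalues of the kernel matrix satisfy $\lambda_D\ge2\lambda_{D+1}$ and $\lambda_1\le\kappa\lambda_D$. We give an interactive algorithm with shared randomness that finds the leading $D$-dimensional eigenspace to $\sin\Theta$ error $\epsilon$ using
$$\tilde O\Big(T\big(D+\min\{(\kappa/\epsilon)^{2/3},\ \epsilon^{-2}\}\big)\Big)$$
bits per agent. Nothing is assumed about the decay of the remaining eigenvalues, the kernel width, or the radius and dimension of the data. For $2\le D\le cT$, $\kappa\ge CD$ and $\epsilon\le c$, with absolute constants $c,C$, we prove a matching lower bound, capped at $T^2$, for any number of rounds. We also give a class of instances on which the algorithm uses $\tilde O(T)$ bits while every one-shot algorithm needs $\Omega(T^2)$. The main tool converts the Hadamard product of the local kernel matrices, approximately, into a sum of locally known matrices.

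## I. Introduction

Kernel principal component analysis (KPCA) extracts nonlinear features from the leading eigenvectors of a kernel matrix $K$ [2]. In distributed KPCA the data may be partitioned horizontally, by samples, or vertically, by features. Communication-efficient algorithms for the horizontal regime include [3] for PCA and [4] for KPCA.

For the vertical regime, He, Lv, Yang and Huang [1] used the fact that $K$ is the sum of the local kernel matrices for the linear kernel, and their Hadamard product for the RBF kernel. In their one-shot algorithm, DKPCA, each agent sends its leading eigenpairs. The result is accurate when the local eigenvalues decay fast. Other vertical kernel methods appear in [5], [6].

For the linear kernel, decay is unnecessary once interaction is allowed. Agents can multiply a sum of local matrices by a vector at cost $\tilde O(T)$. Given a constant relative eigengap, the power method then finds $D$ components at cost $\tilde O(DT)$. A Hadamard product offers no such multiplication. Does an eigengap alone still make RBF kernel PCA cheap?

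The guarantees known to us do not answer this question.

- Oblivious kernel sketches [7] and Nyström sampling [8] can be run on vertical data, but their size grows with the effective dimension of $K$.
- A random projection of the inputs [9] gives an error proportional to $\lambda_1$, which can be far larger than $\lambda_D$.
- Protocols for entrywise functions of a distributed sum [10] give additive Frobenius error.

When a few components stand above a flat noise floor, these guarantees can require as much communication as sending the whole matrix.

This letter answers the question positively and determines the cost up to logarithmic factors, in the parameter range stated in the abstract. At constant accuracy and relative gap, $\tilde O(DT)$ bits per agent suffice, as for the linear kernel. High accuracy, however, has a polynomial price. The optimal exponent of $1/\epsilon$ changes from $2$ to $2/3$ as $\epsilon$ falls below $\kappa^{-1/2}$.

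Our algorithm replaces the exponential by its tangent at a public guess of each squared distance. The tangent is additive over agents. The remainder is entrywise nonnegative, so it can be sparsified. The main new step is a cheap guess for which the remainder is controlled by a single eigenvalue of $K$, regardless of the eigenvalues below it.

We use several known techniques: sparse covers [12], sketching tensors one mode at a time [7], randomized range finding with a trace-decrement analysis [13], [14], the entry-sampling probabilities of [15], and precision sampling [16]. Gopalan et al. [11] use local first-order corrections, and obtain the exponent $2/3$, for problems of estimating a scalar expectation. Our lower bounds adapt the variance argument for Gap-Hamming [17], [18], and a counting argument in the spirit of [19].

## II. Distributed Kernel PCA

### A. Preliminaries and Notations

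There are $J$ agents and a fusion center. Agent $j$ holds the block $x_p^{(j)}$ of each sample $x_p$, $p=1,\dots,T$. After rescaling the data by the kernel width,
$$K_{pq}=e^{-\Delta_{pq}},\qquad \Delta=\sum_{j=1}^J\Delta^{(j)},\qquad \Delta^{(j)}_{pq}=\tfrac12\|x_p^{(j)}-x_q^{(j)}\|^2 .$$
The eigenvalues of $K$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>T$. The matrix $V$ contains its first $D$ eigenvectors.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the Hadamard product, and $A[\mathcal S]$ for a principal submatrix. The error of an orthonormal estimate $\hat V$ is
$$\|\sin\Theta(V,\hat V)\|=\|VV^\top-\hat V\hat V^\top\|.$$
The Frobenius version used in [1] is larger by a factor of at most $\sqrt D$.

All parties have access to common random coins. The *cost* of an algorithm is the largest number of bits that any one agent sends and receives. An algorithm is *one-shot* if each agent sends one message and receives none.

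An array is *public* if all parties know it. It is *shared* if it is a sum of $J$ arrays, one known to each agent. To *publish* a shared array, the agents send their summands and the center broadcasts the sum. A public linear map of a shared array is again shared.

### B. Distributed algorithm for kernel PCA

Let $\tilde\Delta$ be a public guess of $\Delta$. Put $\tilde K_{pq}=e^{-\tilde\Delta_{pq}}$ and $E=\tilde\Delta-\Delta$. Then
$$K=\tilde K\circ(\mathbf 1\mathbf 1^\top+\tilde\Delta)-\sum_j\tilde K\circ\Delta^{(j)}+N,\qquad N_{pq}=\tilde K_{pq}\big(e^{E_{pq}}-1-E_{pq}\big)\ge0. \tag{1}$$
The first term is public, and agent $j$ knows the $j$-th term of the sum. Only $N$ remains to be estimated. The details of each step below are in the supplemental materials.

**Algorithm 1** (with budget parameter $m$).

1. Publish a random projection of the samples. Discard distant pairs, and cover the other pairs by clusters of small radius.
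2. In each cluster, find an $\tilde O(m)$-dimensional subspace of the input space. Make the inner products of the projected samples public, and form $\tilde\Delta$.
3. On agent $j$, set $B_j=-\tilde K\circ\Delta^{(j)}$.
4. Publish $\tilde O(mT)$ sampled entries of $N$, giving an estimate $\hat N$. Add $\tilde K\circ(\mathbf 1\mathbf 1^\top+\tilde\Delta)+\hat N$ to $B_1$.
5. Run the block power method on $\sum_jB_j$ and return $\hat V$.

**Approximation analysis.**

**Theorem 1.** *Let $m\ge1$ be an integer and $0<\delta<1$. For every data set, Steps 1–4 take $O(\log T)$ rounds and have cost $mT\,\mathrm{polylog}(TJ/\delta)$. They give each agent $j$ a symmetric matrix $B_j$ such that, with probability at least $0.9$,*
$$\Big\|K-\sum_jB_j\Big\|\le\frac{\min\{\lambda_{m+1},\ \lambda_1/m\}}{\sqrt m}+\delta. \tag{2}$$

Every matrix of rank $m$ has error at least $\lambda_{m+1}$. For roughly the cost of sending $m$ eigenvectors, (2) improves on this by a factor $\sqrt m$. Afterwards, each product of $\sum_jB_j$ with a vector costs $\tilde O(T)$. The same error bound holds for the centered kernel matrix, since each agent can center its own $B_j$.

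**Communication and computation cost.**

**Theorem 2.** *Let $D<T$, $\gamma,\epsilon\in(0,1)$ and $\kappa\ge1$ be given. Suppose that*
$$\lambda_D-\lambda_{D+1}\ge\gamma\lambda_D,\qquad\lambda_1\le\kappa\lambda_D. \tag{3}$$
*Then Algorithm 1 achieves $\|\sin\Theta(V,\hat V)\|\le\epsilon$ with probability at least $2/3$. It takes $O(\gamma^{-1}\log(T/\epsilon))$ rounds and has cost*
$$\tilde O\Big(T\Big[\frac D{\gamma^2}+\min\Big\{\Big(\frac{\kappa}{\gamma\epsilon}\Big)^{2/3},\ \frac1{(\gamma\epsilon)^2}\Big\}\Big]\Big),$$
*where $\tilde O$ hides a polynomial in $\log(TJ\kappa/(\gamma\epsilon))$.*

One can also pay $\tilde O(T^2)$ and send the local kernel matrices. Table I compares the guarantees at $\gamma=1/2$. There $s=\operatorname{tr}K(K+\epsilon\lambda_DI)^{-1}$ is the effective dimension. Both $s$ and $\kappa$ can be of order $T$ when $D$ and $\epsilon$ are constants, as they are for the instances in Theorem 4.

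**Table I.** Cost of reaching error $\epsilon$, ignoring logarithms.

| Method | Cost per agent |
|---|---|
| DKPCA [1] | $TD$, provided the local eigenvalues decay fast enough |
| Random projection of the inputs [9] | $T\kappa^2/\epsilon^2$ |
| Nyström sampling [8] | $Ts$ |
| Algorithm 1 | $T(D+\min\{(\kappa/\epsilon)^{2/3},\epsilon^{-2}\})$ |

Each party performs polynomially many arithmetic operations. We have not optimized the computation or the logarithmic factors.

## III. Lower Bounds

Say that an algorithm *solves* $(D,\kappa,\epsilon)$ if the center achieves error at most $\epsilon$, with probability at least $2/3$, on every data set satisfying (3) with $\gamma=1/2$. The feature dimension is unrestricted. Below, $J\ge2$, and $c,C>0$ are absolute constants.

**Theorem 3.** *Let $2\le D\le cT$, $\kappa\ge CD$ and $0<\epsilon\le c$. Every algorithm that solves $(D,\kappa,\epsilon)$, with any number of rounds, has cost*
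$$\Omega\Big(T\min\big\{T,\ D+\min\{(\kappa/\epsilon)^{2/3},\epsilon^{-2}\}\big\}\Big).$$

In this range, the upper bounds of Section II are therefore optimal in $T$, $D$, $\kappa$ and $\epsilon$ simultaneously, up to logarithmic factors. The next theorem shows that interaction cannot be dropped.

**Theorem 4.** *Every one-shot algorithm that solves $(2,CT,c)$ has cost $\Omega(T^2)$.*

Algorithm 1 solves the same problem at cost $\tilde O(T)$ in $O(\log T)$ rounds.

## IV. Conclusion

An RBF kernel matrix on vertically partitioned data can be approximated by a sum of local matrices at nearly linear cost. This removes the need for eigenvalue decay in distributed KPCA. For a constant relative gap, it gives the optimal communication, up to logarithms, in the range of Theorem 3. We leave open the optimal dependence on a vanishing gap and the optimal number of rounds.

## Supplemental Materials

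We use the following standard facts.

- **(F1)** If $A\succeq0$ and $A'\preceq A''$, then $A\circ A'\preceq A\circ A''$. Hence $\|A\circ A'\|\le\|A'\|\max_pA_{pp}$ for symmetric $A'$.
- **(F2)** The spectral norm is entrywise monotone on nonnegative matrices. For a symmetric nonnegative matrix, it is at most the largest row sum.
- **(F3)** The norm of a positive semidefinite (PSD) matrix is at most the sum of the norms of its diagonal blocks.
- **(F4)** Fix $n$ vectors and $\eta\le1/2$. A random sign matrix $S$ with $k=O(\eta^{-2}\log(n/\tau))$ rows satisfies $\|Sz\|^2/k=(1\pm\eta)\|z\|^2$ for all of them, with probability $1-\tau$ [9].
- **(F5)** Let $Z_i$ be independent, centered, symmetric $T\times T$ matrices with $\|Z_i\|\le a$ and $\|\sum\mathbb EZ_i^2\|\le v$. Then $\|\sum Z_i\|=O(\sqrt{v\log(T/\tau)}+a\log(T/\tau))$ with probability $1-\tau$ [20].
- **(F6)** For $k\le n$, the singular values of a random $k\times n$ sign matrix are $\sqrt n\pm O(\sqrt k+t)$ with probability $1-2e^{-t^2}$ [21, Thm. 4.6.1].

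### A. Proof of Theorem 1

Let $\tau=(\delta/(2TJ))^{C_0}$ for a large constant $C_0$, and put
$$L=\lceil\ln(1/\tau)\rceil,\qquad\rho_m=\min\{\lambda_{m+1},\lambda_1/m\}.$$
Write $a\lesssim b$ if $a\le CL^Cb$ for an absolute constant $C$. We may assume $m<T$, since otherwise the agents can send their rounded kernel matrices.

We will obtain error $\lesssim\rho_m/\sqrt m+T\tau$ at cost $\lesssim mT$. Since $\rho_m$ is nonincreasing in $m$, multiplying $m$ by a polynomial in $L$ then gives (2).

Each step uses fresh randomness, and the algorithm stops if it exceeds its budget. Apart from one event of probability $0.02$ in Step A4, there are $\lesssim T^2$ failure events, each of probability at most $\tau$.

**A0. Rounding.** Each agent rotates its data into at most $T$ coordinates. It joins two samples when their local distance is at most $\Lambda=\sqrt{2L}$. It then translates the $i$-th connected component so that one of its points lies at $3T\Lambda i\,e_1$. Any entry of $K$ that changes is at most $\tau$ both before and after this operation.

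The agent next rounds each coordinate to a dyadic grid of spacing about $\tau/\sqrt{JT}$. Altogether, $K$ and its eigenvalues change by $O(T\tau)$. We may thus assume that all coordinates are fixed-point numbers of $O(L)$ bits. All shared arrays published below also have $O(L)$-bit entries, so they are published exactly.

**A1. Near pairs and clusters.** Publish the vectors $Sx_p$, with $S$ as in (F4) and $\eta=1/(8L\sqrt m)$. This gives public estimates $\Delta'_{pq}=(1\pm\eta)\Delta_{pq}$. Call a pair *near* if $\Delta'_{pq}\le2L$. Then
$$|\Delta'_{pq}-\Delta_{pq}|\le\frac1{2\sqrt m}\ \text{ for near pairs},\qquad K_{pq}\le\tau\ \text{ for all other pairs}. \tag{4}$$
For near pairs, (4) lets us choose public powers of two $\omega_{pq}=\omega_{qp}$ with
$$K_{pq}\le\omega_{pq}^2\le11K_{pq}. \tag{5}$$
For other pairs, put $\omega_{pq}=0$.

We now build clusters using the public distance $\sqrt{\Delta'_{pq}/(2L)}$, in which near pairs are at distance at most 1. At the start of a phase, all samples not yet in a *core* are available. Pick an available sample, and let $\mathcal B(t)$ be the set of available samples within distance $t$ of it. There is an $i\le\log_2T$ with $|\mathcal B(2i+2)|\le2|\mathcal B(2i)|$. Make $\mathcal B(2i)$ a core, and make $\mathcal B(2i+2)$ unavailable for this phase. Repeat until no sample is available.

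The *cluster* of a core consists of all samples within distance 1 of it. Cores of one phase are more than 2 apart, so their clusters are disjoint. Each phase puts at least half of the remaining samples into cores. We obtain $O(\log T)$ families of disjoint clusters, and every near pair lies in some cluster. Each cluster contains a sample $x_o$ with $\|x_p-x_o\|^2\le r$ throughout the cluster, where $r=O(L^3)$ is an integer and $r\ge L$.

**A2. A subspace for each cluster.** Fix a cluster $\mathcal C$ and move the origin to $x_o$. In this step, $K$ denotes $K[\mathcal C]$, while $\lambda=\lambda_{m+1}$ is still the global eigenvalue. Let $X$ have columns $x_p$, $p\in\mathcal C$. The Gram matrix $G=X^\top X$ is shared.

For a subspace $U$ of the input space, let $P$ project onto $U^\perp$, and put $R=X^\top PX$. Suppose $U=\operatorname{range}(XY)$ for a public matrix $Y$. Publishing $GY$ then makes
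$$G-R=GY(Y^\top GY)^+Y^\top G$$
public.

**Lemma 1.** *In $O(\log T)$ rounds and at cost $\lesssim m|\mathcal C|$, one can find such a subspace, with $G-R$ public, for which*
$$\|K\circ R\circ R\|\lesssim\lambda+T\tau .$$

*Proof.* Let $W=\operatorname{diag}(e^{-\|x_p\|^2/2})$ and $A_i=WG^{\circ i}W/i!$, so that $K=\sum_{i\ge0}A_i$. Put $n=8r$ and $K_n=\sum_{i\le n}A_i\preceq K$.

The diagonal entries of $A_i$ are Poisson probabilities with mean at most $r$. Thus the PSD matrix $\sum_{i>n}iA_i$ has diagonal entries at most $r(er/n)^n\le\tau$. It follows that
$$K\circ G=\sum_{i\ge1}iA_i\preceq nK_n+T\tau I. \tag{6}$$

*(a) Public vectors with covariance $K_n$.* Publish $S_1X,\dots,S_nX$, where the $S_i$ are independent sign matrices with $n$ rows. Put $G_i=(S_iX)^\top S_iX/n$. Using the common coins, draw $y\sim\mathcal N(0,K')$, where
$$K'=\sum_{i=0}^nW(G_1\circ\cdots\circ G_i)W/i!$$
and the empty product is $\mathbf 1\mathbf 1^\top$. Then $\mathbb Eyy^\top=K_n$, and one draw costs $\lesssim|\mathcal C|$.

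We need a fourth-moment bound. For a fixed vector $a$, put $\psi_i=\sum_pa_pW_{pp}x_p^{\otimes i}/\sqrt{i!}$. Then
$$a^\top K'a=\sum_{i\le n}n^{-i}\|(S_1\otimes\cdots\otimes S_i)\psi_i\|^2.$$
For a sign vector $s$ and any matrix $\Psi$, the variable $\|s^\top\Psi\|^2$ has mean $\|\Psi\|_F^2$ and variance at most $2\|\Psi\|_F^4$. Hence
$$\mathbb E\big(\|S_i\Psi\|_F^2/n\big)^2\le(1+2/n)\|\Psi\|_F^4.$$
Apply this to one tensor mode at a time, and sum over $i$ by Minkowski's inequality. This gives $\mathbb E(a^\top K'a)^2\le e^2(a^\top K_na)^2$, and so $\mathbb E(a^\top y)^4\le23(a^\top K_na)^2$. By Minkowski's inequality again,
$$\mathbb E(y^\top Ay)^2\le23\,(\mathbb Ey^\top Ay)^2\quad\text{for every }A\succeq0. \tag{7}$$

*(b) Small average row sums on a given set.* Fix a public set $\mathcal S\subseteq\mathcal C$, and put $\Sigma=X_{\mathcal S}K_n[\mathcal S]X_{\mathcal S}^\top$. Enlarge the current $U$ by $O(mL)$ independent vectors $X_{\mathcal S}\hat y_{\mathcal S}$. Here $\hat y$ is a draw from (a), rounded so that $\|X_{\mathcal S}(\hat y-y)_{\mathcal S}\|^2\le\tau/(32m)$. Since $\mathbb Ey_p^2\le1$, it needs $O(L)$ bits per entry except with probability $\tau$. We claim that afterwards, with probability $1-\tau$,
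$$\operatorname{tr}(P\Sigma)\le t_*:=2\lambda r|\mathcal S|+\tau. \tag{8}$$

Consider adding one vector while $t=\operatorname{tr}(P\Sigma)>t_*$, and put $\Sigma'=P\Sigma P$. By interlacing, $K_n[\mathcal S]$ has at most $m$ eigenvalues above $\lambda$. So $\Sigma'$ is a PSD matrix of rank at most $m$ plus a PSD matrix of trace at most $\lambda r|\mathcal S|\le t/2$. Therefore $\|\Sigma'\|_F^2\ge t^2/(4m)$.

The vector $u_0=PX_{\mathcal S}y_{\mathcal S}$ satisfies $\mathbb E\|u_0\|^2=t$ and $\mathbb Eu_0^\top\Sigma'u_0=\|\Sigma'\|_F^2$. By (7) and the Paley–Zygmund and Markov inequalities, with probability at least $1/92-1/200$,
$$u_0^\top\Sigma'u_0\ge t^2/(8m),\qquad\|u_0\|^2\le200t.$$
Since $\|\Sigma'\|\le t$ and $t>\tau$, the rounded vector $u=PX_{\mathcal S}\hat y_{\mathcal S}$ then has $u^\top\Sigma'u\ge t^2/(32m)$ and $\|u\|^2\le230t$. Adding it lowers $t$ by $u^\top\Sigma'u/\|u\|^2=\Omega(t/m)$.

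No addition increases $t$. Each addition therefore multiplies $\mathbb E[t\,1_{t>t_*}]$ by at most $1-\Omega(1/m)$. Initially $t\le rT^2$, so after $O(mL)$ additions this expectation is at most $\tau^2$. This proves (8).

Now $R\preceq G$ and $\mathbf 1_{\mathcal S}^\top(K_n\circ R)\mathbf 1_{\mathcal S}=\operatorname{tr}(P\Sigma)$. By (F1), (6) and (8),
$$\mathbf 1_{\mathcal S}^\top(K\circ R\circ R)\mathbf 1_{\mathcal S}\le\mathbf 1_{\mathcal S}^\top(K\circ G\circ R)\mathbf 1_{\mathcal S}\le nt_*+T\tau r|\mathcal S|\lesssim(\lambda+T\tau)|\mathcal S|. \tag{9}$$

*(c) From averages to the spectral norm.* Start with $\mathcal S=\mathcal C$ and $U=\{0\}$. Perform (b) and publish $GY$.

For $p\in\mathcal S$, the vector $(\omega_{pq}R_{pq})_{q\in\mathcal S}$ is a shared vector minus a public one. By (F4), we can estimate its squared norm within a factor 2 by publishing $O(L)$ numbers. By (4) and (5), this estimates the $p$-th row sum of $(K\circ R\circ R)[\mathcal S]$ within a constant factor and an additive $T\tau r^2$.

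Let $\mathcal S'$ consist of the indices whose estimate is at most twice the average. Then $|\mathcal S'|\ge|\mathcal S|/2$. The matrix $K\circ R\circ R$ is entrywise nonnegative, so (9) and (F2) give
$$\|(K\circ R\circ R)[\mathcal S']\|\lesssim\lambda+T\tau. \tag{10}$$

Remove $\mathcal S'$ from $\mathcal S$ and repeat, keeping $U$. Enlarging $U$ decreases $R$ in the PSD order. By (F1), it also decreases $K\circ R\circ R$, so (10) remains true for all sets removed earlier. After $O(\log T)$ repetitions these sets partition $\mathcal C$, and (F3) gives the bound. Each repetition takes $O(1)$ rounds, because the draws in (b) can be made in parallel. ∎

**A3. The guess.** Apply Lemma 1 to all clusters in parallel, and publish the diagonal of each $G$. The total cost is $\lesssim mT$.

For each near pair, take the first cluster containing it. The number
$$\tfrac12(G_{pp}+G_{qq})-(G-R)_{pq}=\Delta_{pq}+R_{pq}$$
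is public. Let $\tilde\Delta_{pq}$ be the closest point to it in the interval $\Delta'_{pq}\pm1/(2\sqrt m)$. This interval contains $\Delta_{pq}$, so
$$|E_{pq}|\le\min\{|R_{pq}|,\ m^{-1/2}\}.$$
On the other pairs, set $\tilde K$, $\tilde\Delta$, $E$ and $N$ to zero. Then (1) holds up to an error of norm $T\tau$.

Put $F_{pq}=\omega_{pq}^2E_{pq}^2$. Entrywise, $F$ is at most $11K/m$. It is also at most 11 times the sum of the matrices $K\circ R\circ R$ over all clusters, padded with zeros. That sum consists of $O(\log T)$ block-diagonal matrices. By (F2) and Lemma 1,
$$\|F\|\lesssim\rho_m+T\tau. \tag{11}$$
Since $|E_{pq}|\le1$, we also have
$$0\le N_{pq}=K_{pq}E_{pq}^2\int_0^1te^{-tE_{pq}}\,dt\le F_{pq}. \tag{12}$$

**A4. Sampling the remainder.** Let $f_p=\sum_qF_{pq}$. As in (c), use (F4) to obtain public numbers $d_p\in[f_p+\tau,\ 3f_p+\tau]$. Put $\mu^2=T^{-1}\sum_pd_p^2$, so that $\mu\le3\|F\|+\tau$.

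For $p\le q$, choose a public power of two $c_{pq}$ whose square is between 1 and 4 times $m(\mu+d_p+d_q)/\mu^2$. The vector with entries $a_{pq}=c_{pq}\omega_{pq}E_{pq}$ is a public vector minus a shared one, and
$$\|a\|^2\le\frac{4m}{\mu^2}\Big(\mu\sum_pd_p+2\sum_pd_p^2\Big)\le12mT.$$

Let $\ell=\lceil\log_2T\rceil$. Draw independent public integers $g_{pq}\in\{0,\dots,\ell\}$ with $\Pr(g_{pq}\ge t)=4^{-t}$ for $t\le\ell$. Put $b_{pq}=2^{g_{pq}}a_{pq}$, and *select* the pair if $|b_{pq}|\ge1/2$ or $g_{pq}=\ell$.

The selection probability is $\pi_{pq}=4^{-t}$, where $t\ge0$ is the least integer with $2^t|a_{pq}|\ge1/2$ or $t=\ell$. Thus $\pi_{pq}$ is determined by $a_{pq}$, and $\pi_{pq}\ge\min\{1,a_{pq}^2\}$.

We next find the selected pairs. By Markov's inequality, with probability at least $0.98$ we have $\|b\|^2\le\beta:=1200(\ell+1)mT$, and at most 100 pairs have $g_{pq}=\ell$. Publish a sign sketch of $b$ with $O(\beta L)$ rows. Applied to the vectors $b/\|b\|\pm e_{pq}$, fact (F4) shows that the sketch determines every $b_{pq}$ within $1/8$.

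Publish $\Delta_{pq}$ for every pair whose estimate has magnitude at least $3/8$, and for every pair with $g_{pq}=\ell$. There are at most $16\beta+100$ such pairs, and they include all selected pairs.

Define the public symmetric matrix $\hat N$ by $\hat N_{pq}=N_{pq}/\pi_{pq}$ on selected pairs, and by zero elsewhere. Pairs with $\pi_{pq}=1$ contribute no error. For the others, (12) gives
$$\frac{N_{pq}}{\pi_{pq}}\le\frac\mu m,\qquad\sum_{q:\,\pi_{pq}<1}\frac{N_{pq}^2}{\pi_{pq}}\le\sum_q\frac{F_{pq}\,\mu^2}{m\,d_p}\le\frac{\mu^2}m.$$
The variance matrix in (F5) is diagonal, and the second inequality bounds its entries. Hence $\|\hat N-N\|\lesssim\mu/\sqrt m$. Together with (1) and (11), this proves Theorem 1. ∎

### B. Proof of Theorem 2

Put $\eta=\gamma\epsilon/24$. Apply Theorem 1 with
$$m=D+\big\lceil\min\{(\kappa/\eta)^{2/3},\eta^{-2}\}\big\rceil,\qquad\delta=\eta/\kappa .$$
Since $\lambda_1\ge1$, each term in (2) is at most $\eta\lambda_D$. Round each $B_j$ symmetrically to $O(L)$ bits per entry, so that $B=\sum_jB_j$ satisfies $\|K-B\|\le\gamma\epsilon\lambda_D/8$.

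By the Davis–Kahan theorem, the leading $D$-dimensional eigenspace $V_B$ of $B$ is within $\epsilon/7$ of $V$. By Weyl's inequality, all other eigenvalues of $B$ have magnitude at most $(1-3\gamma/4)\lambda_D(B)$.

Let $Z$ be a public Gaussian $T\times D$ matrix, rounded to $O(L)$ bits. With probability $0.9$, we have $\|Z\|/\sigma_{\min}(V_B^\top Z)=O(T)$. The range of $B^tZ$ is then within $O(T)(1-3\gamma/4)^t$ of $V_B$. This is at most $\epsilon/2$ for some $t=O(\gamma^{-1}\log(T/\epsilon))$.

Publish $BZ,\dots,B^tZ$ in turn, in exact arithmetic, and let the center orthonormalize the last matrix. All entries have $O(tL)$ bits, so this costs $O(DTt^2L)$. ∎

### C. Proof of Theorem 3

**Lemma 2.** *Suppose that the law of $\xi\in\{\pm1\}^d$ has relative entropy at most $d/2048$ nats from the uniform law. Then $\operatorname{Cov}(\xi)\succeq P/4$ for an orthogonal projector $P$ of rank at least $3d/4$.*

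*Proof.* Marton's inequality [22] states that a law with relative entropy $H$ from a product law on $d$ coordinates can be coupled to it with expected Hamming distance at most $\sqrt{dH/2}$. So there is a uniform $\xi'$ with $\mathbb E\|\xi-\xi'\|^2\le d/16$.

Let $P'$ project onto the $k$ eigenvectors of $\operatorname{Cov}(\xi)$ with eigenvalue below $1/4$. If $k\ge d/4$, then
$$\sqrt k\le\big(\mathbb E\|P'(\xi'-\mathbb E\xi)\|^2\big)^{1/2}<\sqrt k/2+\sqrt d/4\le\sqrt k,$$
which is impossible. Take $P=I-P'$. ∎

Only two agents will hold nonconstant data, and the center can simulate the others. Repeat the algorithm a constant number of times, and keep an output within $2\epsilon$ of a majority of the outputs. This gives error $3\epsilon$ with arbitrarily small constant failure probability.

Our random inputs satisfy (3) with probability $1-e^{-\Omega(T)}$. We can therefore fix the coins and obtain a deterministic algorithm that fails with probability at most a small constant $\beta$. Its transcript $\Pi$ has entropy $H(\Pi)=O(\text{cost})$.

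**C1. The bound $\Omega(DT)$.** Let $k=D-1$ and $n=\lfloor T/2\rfloor$, and let $\Xi$ be a uniform $k\times n$ sign matrix. Agent 1 holds the columns of $h[\Xi,-\Xi]/\sqrt k$, where $h$ is a small constant. If $T$ is odd, add a sample at the origin.

Let $G$ be the Gram matrix and $w_p=e^{-\|x_p\|^2/2}$. Then $Gw=0$. By (F1),
$$K=ww^\top+e^{-h^2}(G+G'),\qquad G'\succeq0,\quad\|G'\|\le h^2\|G\|.$$
By (F6), with probability $1-e^{-\Omega(T)}$ the $k$ nonzero eigenvalues of $G$ lie in $[h^2n/k,\ 3h^2n/k]$. In that case (3) holds, and $V$ is within $O(h^2)$ of the range of $ww^\top+G$.

On success, each row of $\Xi$ is therefore within $O(h^2+\epsilon)\sqrt n$ of a subspace of $\mathbb R^n$ that has dimension at most $D$ and is determined by $\Pi$. For small $h,\epsilon,\beta$, the expected squared distance of each row from this subspace is less than $n/16$.

Suppose $H(\Pi)\le kn/4096$. The rows are independent, so their mutual informations with $\Pi$ sum to at most $H(\Pi)$. Hence, with probability at least $1/2$, the conditional law of a random row given $\Pi$ satisfies Lemma 2. Its conditional expected squared distance from the subspace is then at least $(3n/4-D)/4\ge n/8$. This is a contradiction.

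**C2. The dependence on $\epsilon$.** Choose a large constant $C_1\le C$, then a small constant $c_1$, and put
$$d=\big\lfloor c_1\min\{T,(\kappa/\epsilon)^{2/3},\epsilon^{-2}\}\big\rfloor.$$
If $d<C_1D$, the bound in C1 suffices. Otherwise put $\alpha=C_1/\min\{\kappa,d\}\le1/D$. Choose a multiple $n$ of $4d$ in $[T/16,T/8]$, and put
$$\lambda_*=ne^{-1/2-\alpha}\sinh\alpha\in[n\alpha/3,\ n\alpha].$$

*The instance.* Write samples as $(x;y,t)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$. Agent 1 holds $x$, and agent 2 holds $(y,t)$. The samples are as follows.

- There are $n$ *references* $(u/2;\ su/2,\ s\sqrt\alpha)$. Each choice of $u\in\{\pm e_1,\dots,\pm e_d\}$ and $s=\pm1$ occurs $n/(4d)$ times.
- There are $n$ *probes* $(\xi_p;\ s\zeta_p,\ 0)/\sqrt{2d}$, for $p\le n/2$ and $s=\pm1$. The $\xi_p$ and $\zeta_p$ are independent uniform sign vectors.
- There are $D-2$ remote groups, each of $\lceil\lambda_*\rceil$ identical samples. They use at most $2n$ samples in total.
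- All remaining samples are at the origin.

We treat the remote groups as infinitely far from each other and from the rest. By continuity, large finite distances also work. Each group contributes one nonzero eigenvalue, $\lceil\lambda_*\rceil$. Let $K'$ be the kernel matrix of the other samples. It commutes with the reflection $s\mapsto-s$, so it preserves even and odd vectors.

*The spectrum.* Let $w$ have entries $e^{-\|\text{sample}\|^2/2}$. Let $v$ equal $s/\sqrt n$ on the references and zero elsewhere, and let $|v|$ be its entrywise absolute value. Let $\Gamma$ be the Gram matrix of the $(x,y)$ parts. Then $K'=K_0+K_1$, where
$$K_0=(w_aw_be^{t_at_b})_{ab}=ww^\top+\lambda_*vv^\top+\lambda_*\tanh(\alpha/2)\,|v||v|^\top,\qquad K_1=K_0\circ\sum_{i\ge1}\frac{\Gamma^{\circ i}}{i!}\succeq0 .$$

The diagonals of $K_0$ and $\Gamma$ are at most 1. By (F6), $\|\Gamma\|=O(n/d)$ with probability $1-e^{-\Omega(T)}$. Then (F1) gives $\|K_1\|\le\theta\lambda_*$, with $\theta=O(1/C_1)$.

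So $K'$ has one even and one odd eigenvector with eigenvalue at least $\lambda_*$. All its other eigenvalues are at most $(\tanh\frac14+\theta)\lambda_*<\lambda_*/2$. Also $\lambda_1/\lambda_D\le T/\lambda_*\le48/\alpha\le\kappa$. Thus (3) holds.

*The eigenspace reveals inner products.* Let $P_\perp=I-vv^\top$ and $g=P_\perp K'v=P_\perp K_1v$. By the symmetry of the references, $K'v$ is proportional to $v$ on them. It vanishes at the origin, so $g$ is supported on the probes. For all $x,y\in\mathbb R^d$,
$$\sum_{u,s}s\,e^{(\langle x,u\rangle+s\langle y,u\rangle)/2}=4\sum_i\sinh(x_i/2)\sinh(y_i/2).$$
Writing $b_p=\langle\xi_p,\zeta_p\rangle$, we obtain
$$g(p,s)=s\,a_0b_p,\qquad a_0=\frac{\sqrt n}d\,e^{-3/4-\alpha/2}\sinh^2\frac1{\sqrt{8d}}\ge\frac{\sqrt n}{24d^2}.$$

On odd vectors, $K'$ acts as $\lambda_*vv^\top+K_1$. Write its leading odd eigenvector as $v+f$ with $f\perp v$. Its eigenvalue $\lambda'$ lies in $[\lambda_*,(1+\theta)\lambda_*]$, and
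$$\lambda'f=g+P_\perp K_1f.$$
Since $\|g\|\le\theta\lambda_*$, it follows that $\|f\|=O(\theta)$ and $\|\lambda_*f-g\|=O(\theta)\|g\|$. Moreover, $VV^\top v=(v+f)/(1+\|f\|^2)$.

Let the center compute $\hat b_p=\lambda_*(\hat V\hat V^\top v)(p,+1)/a_0$. On success,
$$\|\hat b-b\|\le O(\theta)\|b\|+3\epsilon\lambda_*/a_0\le O(\theta)\|b\|+72\,\epsilon\alpha d^{3/2}\sqrt{nd}.$$
Our choice of $d$ gives $\epsilon\alpha d^{3/2}\le C_1\sqrt{c_1}$.

We have $\mathbb E\|b\|^2=nd/2$ and $\operatorname{Var}\|b\|^2\le nd^2$. Project $\hat b$ onto the ball of radius $\sqrt{nd}$, which contains $b$ with probability at least $1-4/n$. Using Cauchy–Schwarz on the failure event, we get
$$\mathbb E\|\hat b-b\|^2=O\big(\theta^2+C_1^2c_1+\sqrt{\beta+1/n}\big)\,nd<nd/128. \tag{13}$$

*A short transcript cannot do this.* Suppose $H(\Pi)\le nd/8192$. As in C1, with probability at least $1/2$ over $\Pi$ and a random $p$, the conditional laws of both $\xi_p$ and $\zeta_p$ satisfy Lemma 2.

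The inputs producing a given transcript form a product set, so $\xi_p$ and $\zeta_p$ remain independent given $\Pi$. The ranges of the two projectors from Lemma 2 intersect in dimension at least $d/2$. Hence
$$\operatorname{Var}(b_p\mid\Pi)\ge\operatorname{tr}\big(\operatorname{Cov}(\xi_p\mid\Pi)\operatorname{Cov}(\zeta_p\mid\Pi)\big)\ge d/32 .$$
Averaging over $\Pi$ and summing over $p$ gives $\mathbb E\|\hat b-b\|^2\ge nd/128$, contradicting (13). The cost is therefore $\Omega(Td)$. Together with C1, this proves Theorem 3. ∎

### D. Proof of Theorem 4

Let $n=\lfloor T/4\rfloor$, let $Q$ be a Haar orthogonal $n\times n$ matrix, and let $i\le n$. For $2n$ samples, agent 1 holds the data matrix $h[Q,I]$, and agent 2 holds the single feature $h\sqrt6\,(e_i,0)^\top$. Here $h$ is a small constant. Add the negatives of these samples, and put any remaining samples at the origin.

The Gram matrix of the first $2n$ samples is $h^2G_0$, where
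$$G_0=\begin{pmatrix}I&Q^\top\\Q&I\end{pmatrix}+6\begin{pmatrix}e_i\\0\end{pmatrix}\begin{pmatrix}e_i\\0\end{pmatrix}^{\!\top}.$$
On the span of $(e_i,0)$ and $(0,Qe_i)$, this matrix acts as $\begin{pmatrix}7&1\\1&1\end{pmatrix}$. Its top eigenvalue is $4+\sqrt{10}$, and all others are at most 2. The top eigenvector is $(\beta_1e_i,\beta_2Qe_i)$, for nonzero absolute constants $\beta_1,\beta_2$.

By (F1), $K$ acts as $2h^2G_0+O(h^4)$ on vectors that are odd under negation of the samples. On even vectors it acts as $ww^\top+O(h^4)$, where $\|w\|^2=\Theta(T)$. For large $T$, condition (3) thus holds with $D=2$ and $\kappa=CT$. Applying a successful output projector to the odd extension of $(e_i,0)$ recovers $Qe_i$ within $O(h^2+\epsilon)\le1/2$.

In a one-shot algorithm, the message of agent 1 does not depend on $i$. The center can simulate agent 2 for every $i$, and so estimate all columns of $Q$ from that one message. For some fixed coins, at least half of these estimates are within $1/2$, with probability at least $1/3$ over $Q$.

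Now fix a list of estimates and a set of $\lceil n/2\rceil$ indices. Reveal the corresponding columns of $Q$ one at a time. Each is uniform on the unit sphere of a subspace of dimension at least $n/2$, so it lies within $1/2$ of its estimate with probability $e^{-\Omega(n)}$.

A union bound over the index sets and the messages of at most $k$ bits gives $2^{k+1}2^ne^{-\Omega(n^2)}\ge1/3$. Hence $k=\Omega(T^2)$. ∎
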